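# What one convergent run of projected push-sum certifies: exact benchmarks for optimization with multiple local constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study projected push-sum for $N$ agents with convex objectives and nonidentical compact convex constraint sets that share a point. The digraphs may vary arbitrarily. We assume only self-weights bounded away from zero and nonincreasing, nonsummable step sizes. Suppose that one run converges to the unique solution of a benchmark problem. If that point is optimal for no unequal weighting of the local objectives, then on the same network every run on every problem of the class approaches its optimal set. For $N\ge3$, no other benchmark with a unique solution has this property. The smallest dimension of such a conclusive benchmark is $N-1$. For strictly convex objectives and asymptotically small local steps, we also characterize the problems that a given network solves and, for $N\ge3$, the problems that given benchmarks certify. Neither constraint regularity nor smoothness is required.

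**Key words:** Distributed optimization; Nonidentical constraints; Push-sum; Time-varying digraphs; Korovkin-type theorem

## 1 Introduction

In networked problems such as economic dispatch, each agent knows only its own cost and its own feasible set. Nedić et al. (2010) combined averaging with local projections for such problems. Lobel et al. (2011) treated nonidentical compact sets under doubly stochastic weights, and Mai and Abed (2019) treated fixed unbalanced digraphs under constraint regularity.

Push-sum is another way to handle unbalanced digraphs. Nedić and Olshevsky (2015) used it without constraints, Zimmermann et al. (2020) added a projection on a common set, and Yu et al. (2021) allowed nonidentical sets. Xu et al. (2023) proposed the algorithm studied here. They analyzed it on a fixed digraph and illustrated it on one scalar quadratic problem with nine agents.

These works give sufficient conditions on the network, as do the unconstrained framework of Choi et al. (2021) and the averaging results of Olshevsky et al. (2018) for growing communication intervals. The closest exact result known to us is that of Li et al. (2021). They showed that the projected subgradient method succeeds on *every* uniformly connected row-stochastic network exactly when the local solution sets intersect. Their criterion does not decide success on an individual network.

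The simulation of Xu et al. (2023) suggests a converse question. If the algorithm is known to converge on one problem, and the connectivity of the network is unknown, which other problems must it solve? We give three answers.

1. Each network determines a family of convex sets of weights. If the local steps are asymptotically small, a problem with strictly convex objectives is solved exactly when its solution remains optimal under all these weights (Theorem 1).
2. For $N\ge3$, a benchmark with a unique solution certifies all problems exactly when that solution determines the weights (Theorem 2). Thus one quadratic run can certify all nonsmooth problems with irregular, nonidentical constraints.
3. For strictly convex objectives, asymptotically small local steps and $N\ge3$, we determine all implications between problems (Theorem 3).

As an application, we obtain a necessary and sufficient connectivity condition for bidirectional networks whose positive weights are bounded below (Corollary 2).

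Theorem 2 is in the spirit of Korovkin (1953), where a few test functions decide the convergence of positive operators. Our proof uses perturbed test functions (Kushner, 1984; Evans, 1989) and bump functions adapted to the constraints, similar to those used for reflected diffusions by Kang and Ramanan (2017). Necessary and sufficient noise conditions for centralized stochastic approximation (Wang et al., 1996) are a related precedent.

## 2 Preliminaries

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. A *weight* is a probability vector in $\mathbb R^N$, and $u=(1/N,\dots,1/N)$ is the uniform weight. The projection on a closed convex set $S$ is $P_S$.

Fix row-stochastic matrices $Q(t)$ and numbers $a_i(t)\ge0$ with

$$\sum_t\min_i a_i(t)=\infty. \tag{1}$$

For a family of numbers $e_i(t)$, write

$$\Delta e_i(t)=e_i(t+1)-\sum_jQ_{ij}(t)e_j(t).$$

For $I\subseteq\mathcal N$, let $\mathcal C_I$ be the set of $c\in\mathbb R^N$ that admit a *corrector*. This is a family $e$ with $e_j(t)\to0$ for all $j\in\mathcal N$ and

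$$\Delta e_i(t)\le a_i(t)c_i\quad\text{for all } i\in I\text{ and all large }t.$$

The set $\mathcal C_I$ is a convex cone containing the nonnegative orthant. Define

$$\Omega_I=\{w\text{ a weight}:\langle w,c\rangle\ge0\ \text{ for all }c\in\mathcal C_I\}.$$

These sets are compact, convex and possibly empty, and they depend only on $Q$ and $a$. Every $w\in\Omega_I$ vanishes outside $I$, and $\Omega_I\subseteq\Omega_{\mathcal N}$. Informally, $\Omega_I$ lists the ways in which the objectives can be weighted along information paths that stay in $I$.

**Lemma 1** If $\langle w,c\rangle>0$ for all $w\in\Omega_I$, then $c-\kappa\mathbf 1\in\mathcal C_I$ for some $\kappa>0$.

**Proof** Choose $\kappa>0$ with $\langle w,c\rangle>\kappa$ on $\Omega_I$. If $c-\kappa\mathbf1\notin\mathcal C_I$, separation gives $w\ne0$ with $\langle w,c-\kappa\mathbf1\rangle\le0\le\langle w,c'\rangle$ for all $c'\in\mathcal C_I$. Then $w\ge0$. After normalization, $w\in\Omega_I$ and $\langle w,c\rangle\le\kappa$, a contradiction. ∎

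**Lemma 2** Let $\kappa>0$. Suppose that, for large $t$, $\Delta U_i(t)\le-\kappa a_i(t)$ whenever $U_i(t+1)>\theta$. Then $\max_iU_i(t)\le\theta$ for all large $t$.

**Proof** For large $t$, the maximum $M(t)=\max_iU_i(t)$ satisfies $M(t+1)\le\max\{\theta,M(t)-\kappa\min_ia_i(t)\}$. Now apply (1). ∎

## 3 Main results

### 3.1 Problem formulation

A *problem* $\mathcal P$, in any dimension $n$, has the form

$$\min_{y\in\mathbb R^n}\ \sum_{i=1}^Nf_i(y)\quad\text{s.t.}\quad y\in Y=\bigcap_{i=1}^NY_i. \tag{2}$$

All problems in this paper satisfy the following assumption.

**Assumption 1** The functions $f_i:\mathbb R^n\to\mathbb R$ are convex, the sets $Y_i$ are compact and convex, and $Y\neq\varnothing$.

Let $Y^*$ be the optimal set. Put $f^w=\sum_iw_if_i$ and $Y_I=\bigcap_{i\in I}Y_i$. If $Y^*=\{y^*\}$ and $I\neq\varnothing$, define

$$\mathcal W_I(\mathcal P)=\{w\text{ a weight vanishing outside }I:\ y^*\text{ minimizes }f^w\text{ on }Y_I\}.$$

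These sets are convex and increase with $I$. Moreover, $u\in\mathcal W_{\mathcal N}(\mathcal P)$.

**Remark 1** Xu et al. (2023, Remark 1) infer the regularity inequality $\operatorname{dist}(y,Y)\le R\max_i\operatorname{dist}(y,Y_i)$ from compactness. It fails for two externally tangent discs: a boundary point at distance $r$ from the contact point lies within $O(r^2)$ of both. No such inequality is used below.

### 3.2 Distributed algorithms

We consider the algorithm of Xu et al. (2023), allowing time-varying matrices and subgradients $g_i(t)\in\partial f_i(y_i(t))$. Starting from $x_i(0)=1$ and arbitrary $y_i(0)$, it reads

$$x_i(t+1)=\sum_jB_{ij}(t)x_j(t), \tag{3a}$$

$$v_i(t+1)=\frac1{x_i(t+1)}\sum_jB_{ij}(t)x_j(t)y_j(t), \tag{3b}$$

$$y_i(t+1)=P_{Y_i}\Big(v_i(t+1)-\frac{\alpha(t)}{x_i(t+1)}g_i(t)\Big). \tag{3c}$$

A *network* is a pair of sequences $B(t),\alpha(t)$ satisfying the next assumption.

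**Assumption 2** Each $B(t)$ is column-stochastic, and $B_{ii}(t)\ge\delta$ for some $\delta>0$ and all $i,t$. The sequence $\alpha(t)$ is positive and nonincreasing, with $\sum_t\alpha(t)=\infty$.

Set $Q_{ij}(t)=B_{ij}(t)x_j(t)/x_i(t+1)$ and $a_i(t)=\alpha(t)/x_i(t+1)$. Then $Q(t)$ is row-stochastic, and (1) holds because the masses $x_i(t)$ sum to $N$. The algorithm becomes

$$y_i(t+1)=P_{Y_i}\Big(\sum_jQ_{ij}(t)y_j(t)-a_i(t)g_i(t)\Big). \tag{4}$$

A *run* is an infinite sequence generated by (4). We use three terms:

- The algorithm *solves* $\mathcal P$ if every run satisfies $\operatorname{dist}(y_i(t),Y^*)\to0$ for all $i$.
- If $Y^*=\{y^*\}$, it *passes* $\mathcal P$ if at least one run satisfies $y_i(t)\to y^*$ for all $i$.
- It has *small steps* if $a_i(t)/Q_{ii}(t)\to0$ for all $i$.

When $Y^*$ is not a singleton, solving a problem does not assert convergence to one common point. For a network,

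$$\frac{a_i(t)}{Q_{ii}(t)}=\frac{\alpha(t)}{B_{ii}(t)x_i(t)}\le\frac{a_i(t-1)}{\delta}, \tag{5}$$

so the steps are small as soon as $a_i(t)\to0$ for all $i$.

### 3.3 Convergence analysis

This subsection applies to (4) for any row-stochastic $Q$ and any $a$ satisfying (1). Lemma 3 collects one-step estimates. Lemma 4 extracts correctors from a convergent run. Lemma 5 uses correctors to build a Lyapunov function for another problem. Theorem 1 combines the two directions.

Let $K$ be the convex hull of $\bigcup_iY_i$, and let $L$ bound all subgradients of the $f_i$ on $K$. For fixed $i$ and $t\ge1$, abbreviate

$$y^+=y_i(t+1),\quad a=a_i(t),\quad g=g_i(t),\quad \nu=\sum_jQ_{ij}(t)y_j(t)-ag-y^+,$$

$$d_j=\|y_j(t)-y^+\|,\qquad D=\sum_jQ_{ij}(t)d_j^2 .$$

For a function $\varphi$ on $K$, we write $\Delta\varphi$ for $\Delta$ applied to the family $\varphi(y_j(t))$, evaluated at $(i,t)$.

**Lemma 3** For $p\in Y_i$, we have $\langle y^+-p,\nu\rangle\ge0$ and

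$$\langle y^+-p,\nu+ag\rangle\ge a\big(f_i(y^+)-f_i(p)-2Ld_i\big). \tag{6}$$

Moreover,

$$\Delta\varphi\le-\langle\nabla\varphi(y^+),\nu+ag\rangle\quad\text{for convex differentiable }\varphi, \tag{7}$$

$$\Delta\varphi=-\langle y^+-p,\nu+ag\rangle-D/2\quad\text{for }\varphi=\tfrac12\|\cdot-p\|^2, \tag{8}$$

$$\Delta\varphi=-\langle\nabla\varphi(y^+),\nu\rangle+O(a+D)\quad\text{for }\varphi\text{ of class }C^2\text{ near }K. \tag{9}$$

**Proof** The first claim is the variational inequality of the projection. Next,

$$\langle g,y^+-p\rangle\ge f_i(y_i(t))-f_i(p)-Ld_i\ge f_i(y^+)-f_i(p)-2Ld_i,$$

which gives (6). For (7)–(9), expand $\varphi(y_j(t))$ about $y^+$ and use $\sum_jQ_{ij}(t)(y_j(t)-y^+)=\nu+ag$. ∎

**Lemma 4** Suppose that some run has $y_i(t)\to y^*$ for all $i$.

(1) For every $I$ and every $w\in\Omega_I$, the point $y^*$ minimizes $f^w$ on $Y_I$.

(2) If $y^*$ does not minimize $f_i$ on $Y$, then $a_i(t)\to0$.

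**Proof** The limit $y^*$ lies in $Y$. Fix $p\in Y_I$ and put

$$e_j(t)=\tfrac12\|y_j(t)-p\|^2-\tfrac12\|y^*-p\|^2,$$

which tends to zero. For $i\in I$, (6) and (8) give $\Delta e_i(t)\le a_i(t)\big(f_i(p)-f_i(y^*)+o(1)\big)$. Thus $(f_i(p)-f_i(y^*)+\kappa)_i\in\mathcal C_I$ for every $\kappa>0$, which proves part (1).

For part (2), take $p\in Y$ with $f_i(p)<f_i(y^*)$. The left side of (6) tends to zero, while the factor multiplying $a$ has a positive limit. ∎

**Lemma 5** Suppose that the steps are small. Let $S\subseteq Y$ be nonempty, closed and convex, and suppose that $\arg\min_{Y_I}f^w=S$ for every $I$ and every $w\in\Omega_I$. Then every run satisfies $\operatorname{dist}(y_i(t),S)\to0$ for all $i$.

**Proof** Put $V=\frac12\operatorname{dist}(\cdot,S)^2$ and $G_i(y)=f_i(y)-f_i(P_Sy)$. Since $Q_{ii}d_i^2\le D$, we have $ad_i\le\sqrt{a/Q_{ii}}\,(a+D)$. Hence (6) and (7), with $p=P_Sy^+$, yield

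$$\Delta V\le-aG_i(y^+)+o(1)(a+D). \tag{10}$$

Fix $\varepsilon>0$. We perturb $V$ so that it decreases wherever $V\ge\varepsilon$.

*Step 1: local correctors.* For $p\in K$, let $I(p)=\{i:p\in Y_i\}$. We choose a vector $c^p\in\mathcal C_{I(p)}$ and a closed ball about $p$, of radius $r_p>0$, that misses every $Y_i$ with $i\notin I(p)$.

- If $V(p)<\varepsilon$, take $c^p=0$ and a ball contained in $\{V<\varepsilon\}$.
- If $V(p)\ge\varepsilon$, the hypothesis gives $\langle w,G(p)\rangle>0$ for all $w\in\Omega_{I(p)}$. By Lemma 1, we can take $c^p=G(p)-2\kappa_p\mathbf1$ with $\kappa_p>0$. Shrink the ball so that $G_i\ge c^p_i+\kappa_p$ on it for all $i$.

Finitely many of the open balls cover $K$. Index them by $l$, with centers $p_l$, radii $r_l$, vectors $c^l$ and correctors $e^l$. Let $\chi$ be smooth, nonincreasing, positive on $(-\infty,1)$ and zero on $[1,\infty)$. Put

$$\zeta_l(y)=\chi\big(\|y-p_l\|^2/r_l^2\big),\qquad \xi_l=\zeta_l\Big/\Big(\sum_k\zeta_k^2\Big)^{1/2},\qquad\varphi_l=\xi_l^2 .$$

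The $\varphi_l$ form a smooth partition of unity near $K$. For some $\kappa>0$,

$$\sum_l\varphi_l(y)c^l_i\le G_i(y)-\kappa\quad\text{for all }i\text{ and all }y\in K\text{ with }V(y)\ge\varepsilon. \tag{11}$$

*Step 2: the effect of the projection.* Let $s_l=-\langle\nabla\zeta_l(y^+),\nu\rangle$. If $p_l\in Y_i$, then $s_l\ge0$ by Lemma 3 and $\chi'\le0$. Otherwise $y^+$ lies outside the $l$th ball, and $s_l=0$.

Put $s=\sum_ls_l$ and $\Psi=-\sum_l\zeta_l$. Each $\varphi_l$ is a smooth function of the $\zeta_k$. Therefore, (9) and the chain rule give

$$\Delta\Psi=-s+O(a+D),\qquad\Delta\varphi_l=O(s+a+D). \tag{12}$$

*Step 3: gluing the correctors.* Fix a small $\tau>0$. Below, constants $C,C_1,C_2$ are independent of $\tau$, and $o(1)$ refers to $t\to\infty$ with $\tau$ fixed. Put $\theta^l=e^l+(e^l)^2/\tau$.

Suppress $l$. Use the subscript $j$ for values at $(j,t)$ and the superscript $+$ for values at $(i,t+1)$. With $\Gamma=\sum_jQ_{ij}(e_j-e^+)^2$, we have the identities

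$$\Delta(\varphi\theta)=\varphi^+\Delta\theta+\theta^+\Delta\varphi-\sum_jQ_{ij}(\varphi_j-\varphi^+)(\theta_j-\theta^+), \tag{13}$$

$$\Delta\theta=(1+2e^+/\tau)\,\Delta e-\Gamma/\tau .$$

We bound the three terms of (13) for large $t$. If $\varphi^+>0$, then $i\in I(p_l)$, so the corrector inequality applies. Thus the first term is at most

$$a\varphi^+c^l_i+o(1)a-\varphi^+\Gamma/\tau .$$

By (12), the second term is $o(1)(s+a+D)$. For the third, use $|\theta_j-\theta^+|\le2|e_j-e^+|$ and $|\varphi_j-\varphi^+|\le C(\xi^+d_j+d_j^2)$. Its absolute value is at most

$$2C\xi^+\sqrt{D\Gamma}+o(1)D\le\varphi^+\Gamma/\tau+C^2\tau D+o(1)D .$$

The terms containing $\Gamma$ cancel.

Now define $R_i(t)=\sum_l\varphi_l(y_i(t))\theta_i^l(t)+\tau\Psi(y_i(t))$. By (12), the contribution $-\tau s$ absorbs $o(1)s$. Hence, for large $t$,

$$\Delta R\le a\sum_l\varphi_l(y^+)c^l_i+C_1\tau(a+D). \tag{14}$$

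*Step 4: the Lyapunov function.* Let $E=\frac12\|\cdot-y^\circ\|^2$ for some $y^\circ\in S$. Lemma 3 gives $\Delta E\le C_2a-D/2$. Set

$$U_i(t)=V(y_i(t))+R_i(t)+2(C_1+1)\tau E(y_i(t)).$$

Suppose that $t$ is large and $V(y^+)\ge\varepsilon$. Then (10), (11) and (14) give

$$\Delta U\le\big(-\kappa+(C_1+1)(1+2C_2)\tau\big)a .$$

Choose $\tau$ so small that the right side is at most $-\kappa a/2$ and that $|U_i(t)-V(y_i(t))|\le\varepsilon$ for large $t$. Lemma 2, with $\theta=2\varepsilon$, shows that eventually $V(y_i(t))\le3\varepsilon$ for all $i$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

**Theorem 1** Consider (4) under (1), with small steps.

(a) If $\Omega_{\mathcal N}\subseteq\{u\}$, then every problem is solved.

(b) If all $f_i$ are strictly convex, the following are equivalent: $\mathcal P$ is passed; $\mathcal P$ is solved; $\Omega_I\subseteq\mathcal W_I(\mathcal P)$ for every nonempty $I$.

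**Proof** In (a), $\Omega_I=\varnothing$ for $I\ne\mathcal N$, because $u$ has full support. Apply Lemma 5 with $S=Y^*$.

In (b), a solved problem is passed, and passing implies the inclusions by Lemma 4. Every $f^w$ is strictly convex, so the inclusions allow us to apply Lemma 5 with $S=\{y^*\}$. ∎

### 3.4 Conclusive benchmarks

We return to algorithm (3). Although push-sum conserves mass, the next lemma shows that it can carry any prescribed weight. The construction isolates a small mass, on which the steps $\alpha/x_i$ act strongly while the other agents hardly move.

**Lemma 6** Let $N\ge3$, and let $\alpha(t)\to0$ be as in Assumption 2. Let $I\ne\varnothing$, and let $w$ be a weight vanishing outside $I$. There is a network with these step sizes and with small steps such that $w\in\Omega_I$ and

$$\Omega_{\mathcal N}\subseteq[u,w],\qquad\Omega_J\subseteq\{w\}\ \text{ if }I\subseteq J\ne\mathcal N,\qquad\Omega_J=\varnothing\ \text{ if }I\not\subseteq J .$$

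Here $[u,w]$ is the segment from $u$ to $w$. In this network, each agent always splits its mass equally among its out-neighbors, including itself.

**Proof** *Construction.* We use $B(t)=\mathbf1\mathbf1^{\mathrm T}/N$ except during episodes, indexed by all sufficiently large integers $m$. Put $\varepsilon=2^{-m}$. Episode $m$ begins once $\alpha(t)\le\varepsilon^{10}$ and the step sizes in the preceding gap sum to at least $m$. At that time all masses equal 1.

Say that $k$ *pours into* $k'$ in a step if $k$ sends half of its mass to $k'$ and nothing else moves. Order $I$ cyclically. The episode starts with the first agent of $I$ pouring into another agent for $2m$ steps. This first agent is then the *carrier* and has mass $\varepsilon^2$.

Next come $1/\varepsilon$ tours of $I$. At each carrier $k$, two things happen.

- *Wait.* Use the identity matrix for the least number of steps whose step sizes sum to at least $w_k\varepsilon^3$.
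- *Handover* (omitted if $|I|=1$). Let $k'$ be the successor of $k$, and pick $k''\notin\{k,k'\}$. First, $k'$ pours into $k''$ for $6m$ steps. Then $k$ pours into $k'$ for $4m$ steps. Finally, in one step, the agents other than $k'$ split their masses equally among themselves. Now $k'$ is the carrier.

*Estimates.* A handover changes the carrier's mass by $O(\varepsilon^6)$. Hence that mass is $\varepsilon^2(1+O(\varepsilon^3))$ in every wait, while the other masses are at least 1. Throughout the episode, all masses are at least $\varepsilon^6/2$. Thus $a_i(t)\le2\varepsilon^4$, and the steps are small by (5). We also have:

- In a wait, the carrier's steps $a_k(t)$ sum to $w_k\varepsilon+O(\varepsilon^3)$. Those of any other agent sum to $O(\varepsilon^3)$.
- In a handover, and in the initial pouring, $\sum_t\max_ia_i(t)=O(m\varepsilon^4)=O(\varepsilon^3)$.
- In the product of the matrices $Q(t)$ over a handover, column $k$ has the entry $1-O(\varepsilon^4)$ in row $k'$ and entries $O(\varepsilon^6)$ elsewhere.

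*Proof that $w\in\Omega_I$.* Let $e$ be a corrector for $c\in\mathcal C_I$. Let $\lambda_j$ be its value at the carrier at the start of the $j$th wait. During a handover, $k'$ receives only from $k$, and $k$ receives nothing before the last step. So the corrector inequalities at $k,k'\in I$ suffice to give

$$\lambda_{j+1}\le\lambda_j+\varepsilon w_kc_k+O(\varepsilon^3).$$

Over an episode, the carrier's value therefore increases by at most $\langle w,c\rangle+O(\varepsilon^2)$. Since $e\to0$, we obtain $\langle w,c\rangle\ge0$.

*Proof of the inclusions.* By duality, it suffices to show that $c\in\mathcal C_J$ in each of three cases:

- (A) $J=\mathcal N$, $\langle u,c\rangle>0$ and $\langle w,c\rangle>0$.
- (B) $I\subseteq J\neq\mathcal N$ and $\langle w,c\rangle>0$.
- (C) $I\not\subseteq J$, with $c$ arbitrary.

Put $r(0)=0$ and $r_i(t)\equiv0$ for $i\notin J$. For $i\in J$, put

$$r_i(t+1)=P_{[0,1]}\Big(\sum_jQ_{ij}(t)r_j(t)-a_i(t)c_i\Big).$$

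If $r\to0$, the upper bound 1 is eventually inactive, and $-r$ is a corrector for $c$. So it remains to prove that $r\to0$. Let $C=\|c\|_\infty$.

In a gap, every agent receives $\bar r=\sum_jx_jr_j/N$, so $r_i(t+1)\le\bar r(t)+C\alpha(t)$. In case (A), $\bar r$ drops by at least $\alpha\langle u,c\rangle$ whenever $\bar r\ge C\alpha$. In cases (B) and (C), $\bar r(t+1)\le(1-1/N)\bar r(t)+C\alpha(t)$. In every case there are constants $\kappa,C'>0$ with

$$\bar r(t+1)\le\max\{\bar r(t)-\kappa\alpha(t),\,C'\alpha(t)\}.$$

Consequently, $\max_ir_i$ increases by at most $o(1)$ within a gap, and it is $o(1)$ at the end of the gap.

In an episode, let $\lambda_j$ now denote the carrier's value of $r$ at the start of the $j$th wait, and let $H_j$ be the largest other value. The estimates give $H_{j+1}\le H_j+O(\varepsilon^3)$. In cases (A) and (B), they also give

$$\lambda_{j+1}\le\max\{\lambda_j-\varepsilon w_kc_k,\,0\}+O(\varepsilon^3).$$

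Any sum of consecutive terms $\varepsilon w_kc_k$ is at least $-C\varepsilon$, since a full tour contributes $\varepsilon\langle w,c\rangle>0$. There are $O(1/\varepsilon)$ waits, so $\lambda_j\le\lambda_1+O(\varepsilon)$. The same bound holds in case (C), because $\lambda_{j+1}\le\lambda_j+O(\varepsilon)$ and $\lambda_j=0$ at least once per tour.

Within one wait or handover, and within the initial pouring, $\max_ir_i$ increases by at most $O(\varepsilon)$. Thus it stays $o(1)$ throughout the episode, and $r\to0$. ∎

Call problems $\mathcal P_1,\dots,\mathcal P_q$ with unique solutions *conclusive* if every network that passes all of them solves every problem.

**Theorem 2** Let $\mathcal P_1,\dots,\mathcal P_q$ have unique solutions, and put $\mathcal W=\bigcap_b\mathcal W_{\mathcal N}(\mathcal P_b)$.

(a) If $\mathcal W=\{u\}$, the family is conclusive.

(b) If $\mathcal W\ne\{u\}$ and $N\ge3$, it is not conclusive. More precisely, for every $\alpha(t)\to0$ allowed by Assumption 2, some network with these step sizes solves every $\mathcal P_b$ but does not pass a certain scalar, strongly convex quadratic problem.

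**Proof** (a) Let a network pass the family. No coordinate vector belongs to $\mathcal W$. So, for each $i$, some benchmark solution fails to minimize its $f_i$ on its feasible set. Lemma 4(2) and (5) show that the steps are small. Lemma 4(1) gives $\Omega_{\mathcal N}\subseteq\{u\}$, and Theorem 1(a) applies.

(b) Take $w'\in\mathcal W\setminus\{u\}$ and put $w=(u+w')/2$. Every weight in $[u,w]$ is strictly positive. For each benchmark, the correspondingly weighted objective has $y^*$ as its only minimizer on $Y$, because it is a combination of $f^{w'}$ and a positive multiple of $f^u$.

Use the network of Lemma 6 with $I=\mathcal N$. By Lemma 5, it solves every benchmark. Now choose $c$ with $\langle w,c\rangle\ne\langle u,c\rangle$, and take

$$f_i(y)=\tfrac12(y-c_i)^2,\qquad Y_i=[\min_jc_j,\ \max_jc_j].$$

The solution is $\langle u,c\rangle$, whereas $f^w$ is minimized at $\langle w,c\rangle$. Since $w\in\Omega_{\mathcal N}$, Lemma 4 shows that no run converges to the solution. ∎

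**Corollary 1** Let $N\ge3$. The dimensions of the problems in a conclusive family sum to at least $N-1$. Suppose further that the objectives are differentiable and that each solution is interior to its feasible set. Then the family is conclusive exactly when the $N$ vectors $\nabla f_i(y^*)$, stacked over the benchmarks, are affinely independent.

**Proof** For each benchmark, choose $g_i\in\partial f_i(y^*)$ such that $-\sum_ig_i$ is normal to $Y$ at $y^*$. Stack these vectors over the benchmarks. Every weight with $\sum_i(w_i-u_i)g_i=0$ belongs to $\mathcal W$. Hence $\mathcal W=\{u\}$ forces affine independence, which requires total dimension at least $N-1$. In the differentiable interior case, these weights make up all of $\mathcal W$. Apply Theorem 2. ∎

**Theorem 3** Let $N\ge3$, and let $\mathcal P_0,\mathcal P_1,\dots,\mathcal P_q$ have strictly convex local objectives. The following are equivalent:

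(a) Every network with small steps that passes $\mathcal P_1,\dots,\mathcal P_q$ solves $\mathcal P_0$.

(b) $\bigcap_{b\ge1}\mathcal W_I(\mathcal P_b)\subseteq\mathcal W_I(\mathcal P_0)$ for every nonempty $I\subseteq\mathcal N$.

**Proof** Theorem 1(b) shows that (b) implies (a). Conversely, take $w\in\bigcap_{b\ge1}\mathcal W_I(\mathcal P_b)$ and the network of Lemma 6. For $b\ge1$, we have $w\in\mathcal W_J(\mathcal P_b)$ whenever $J\supseteq I$, and $[u,w]\subseteq\mathcal W_{\mathcal N}(\mathcal P_b)$. By Theorem 1(b), this network solves $\mathcal P_1,\dots,\mathcal P_q$. By (a), it solves $\mathcal P_0$. Hence $w\in\Omega_I\subseteq\mathcal W_I(\mathcal P_0)$. ∎

## 4 Examples

**Example 1 (a smallest conclusive benchmark)** Let $c_1,\dots,c_N$ be the vertices of a simplex in $\mathbb R^{N-1}$. Let $f_i(y)=\frac12\|y-c_i\|^2$, and let each $Y_i$ be a ball containing the simplex. Then $\mathcal W=\{u\}$, so one run converging to the centroid certifies the network for all problems.

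In contrast, a scalar test with nine agents, such as that of Xu et al. (2023), cannot certify an unknown time-varying network. At least eight scalar tests are needed. Eight quadratic tests with interior solutions and affinely independent stacked gradients suffice.

**Example 2 (connectivity conditions)** Put $t_0=0$. Let $t_{m+1}$ be the first time at which the union of the graphs on $[t_m,t_{m+1})$ is strongly connected. Suppose that all these times are finite, and put $\beta_m=\sum_{t_m\le t<t_{m+1}}\alpha(t)$.

**Corollary 2** Consider such a network with $\alpha(t)\to0$ and with all positive entries of $B(t)$ at least $\delta$.

(a) If $t_{m+1}-t_m$ is bounded, every problem is solved.

(b) If $B_{ij}(t)>0\iff B_{ji}(t)>0$ for all $i,j,t$, then every problem is solved if and only if $\beta_m\to0$.

**Proof** A product of the $B(t)$ over $N-1$ consecutive windows is strictly positive. We claim that its entries, and all masses $x_i(t)$, are at least some fixed $\rho>0$. In (a), this follows from the bound on the window lengths.

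In (b), we use a known argument (cf. Lorenz, 2005). Multiply a coordinate row vector on the right by successive factors. If its support does not grow, bidirectionality implies that its least positive entry does not decrease. The support grows at most $N-1$ times, and each time that entry is multiplied by at least $\delta$. Thus every positive entry of every product is at least $\delta^{N-1}$, which proves the claim. In both cases the steps are therefore small.

Assume $\beta_m\to0$, which is automatic in (a). For $c$ with $\sum_ic_i=0$, define $z(0)=0$ and $z(t+1)=B(t)z(t)+\alpha(t)c$. On vectors of sum zero, each $B(t)$ is nonexpansive in $\ell^1$, and the product over $N-1$ windows contracts by the factor $1-\rho$. Hence $z(t)\to0$. Then $e_i=z_i/x_i$ is a corrector, with $\Delta e_i=a_ic_i$. So $\Omega_{\mathcal N}\subseteq\{u\}$, and Theorem 1(a) applies.

Now suppose in (b) that $\beta_m\not\to0$. Remove the last step from each window. Some nonempty proper set $A$ is then isolated during infinitely many of these intervals whose step-size sums are bounded away from zero. For $c\in\mathcal C_{\mathcal N}$, multiply the corrector inequality by $x_i(t+1)$ and sum over $i\in A$ and over such an interval. The left side telescopes to $o(1)$, so $\sum_{i\in A}c_i\ge0$. Thus the uniform weight on $A$ lies in $\Omega_{\mathcal N}$. A quadratic problem then fails, as in the proof of Theorem 2(b). ∎

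Part (a) covers fixed strongly connected digraphs with self-loops, without constraint regularity or square-summable steps. For $\alpha(t)=1/(t+1)$, the condition in (b) is $t_{m+1}/t_m\to1$.

**Example 3 (self-weights matter)** Let $N=2$, $Y_i=[-2,2]$ and $\alpha(t)=1/(t+2)$. Take $B_{11}=B_{22}=\alpha(t)$ and $B_{12}=B_{21}=1-\alpha(t)$, so that $a_i/Q_{ii}=1$. Consider runs with $y_2=-y_1$.

For $f_1=\frac12(y-1)^2$ and $f_2=\frac12(y+1)^2$, we have $\mathcal W=\{u\}$ and

$$y_1(t+1)=-(1-\alpha(t))y_1(t)+\alpha(t).$$

From $y_1(0)=0$, this gives $y_1(t)=0$ for even $t$ and $y_1(t)=1/(t+1)$ for odd $t$. So the benchmark is passed.

For $f_1=f_2=y^2$, however, $y_1(t+1)=-y_1(t)$, and the run from $y_1(0)=1$ oscillates forever. Hence the lower bound on the self-weights cannot be dropped from Theorem 2. Nor can the small-step condition in Theorem 1 be weakened to boundedness of $a_i/Q_{ii}$.

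## 5 Conclusions

For projected push-sum with compact convex local constraints, we determined what a convergent run proves about the network. Under Assumption 2 and for at least three agents, a benchmark with a unique solution is conclusive exactly when that solution is optimal only for the uniform weight. For strictly convex objectives and small steps, inclusions between sets of weights describe all implications between problems.

The results are asymptotic. They give no rates, and they do not assert convergence to a single point when the solution is not unique. Finite-time certificates and the classification for two agents are left open.
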